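# Pursuit-Evasion Without Regret Beyond the Euclidean Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Dworkin, Kearns and Nevmyvaka showed that an algorithm making bounded moves in a convex region can compete with the best of $k$ experts moving in the same region, with regret independent of the dimension. We ask whether this guarantee survives when moves are measured in another norm, as they often are in trading. It does not. For every $\ell_p$ norm with $p\ne2$, there are convex regions of constant diameter in $\mathbb R^n$ on which the optimal regret is $2^{\Theta(n)}\sqrt{T\log k}$ for large $T$. On these regions, catching one evader takes exponentially many pursuers. As $p\to2$, the change from dimension-free to exponential behavior occurs at a diameter of $\Theta(1/|p-2|)$ steps. The same failure occurs in $\ell_2$-sums of any non-Euclidean norm, so dimension-free pursuit characterizes inner product spaces. We also determine how much continuity of the payoffs removes the obstruction, and apply this to trading.

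## 1. Introduction

Dworkin et al. (2014) introduced a version of prediction with expert advice in which players have state. The algorithm and the experts move through a convex region of diameter $d$ by steps of length at most $\epsilon$, and payoffs are arbitrary bounded functions of position and move. Their algorithm, PEWR, follows a leading expert and, when the leader changes, chases the new one until their states coincide. A chase lasts $O(D^2)$ steps, where $D=d/\epsilon$, however large the dimension is.

Steps in that work are Euclidean. In the motivating application a step is a trade, and other norms are at least as natural. A cap on trading in each stock is an $\ell_\infty$ constraint, and a cap on turnover is an $\ell_1$ constraint. Does the choice of norm matter? One might expect not, since in every norm a pursuer can shrink its distance to the evader geometrically, at a dimension-free rate.

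We show that it matters a great deal. Write the optimal regret as $\sqrt{\tau T\log k}$, and call $\tau$ the *price of pursuit*. For $\ell_p$ steps in $\mathbb R^n$, the worst-case price over convex regions behaves as follows, with $C$ an absolute constant.

- If $|p-2|\,D\le 1/8$, the price is $O(D^2)$ in every dimension.
- If $\min\{1,|p-2|\}\,D\ge C$, the price is $2^{\Theta(n)}$. If payoffs have normalized Lipschitz constant $\Lambda$, it is $\min\{2^{\Theta(n)},\Theta(\log\Lambda)\}$. Here the implied constants depend on $p$ and $D$.

The exponential price is not explained by the distance between $\ell_p^n$ and Euclidean space. We obtain it also for norms that are within a factor $1.01$ of Euclidean in every dimension.

The idea is to let the evader walk on a set in which every point is the unique center of its possible successors. In Euclidean space such a center is an average of the successors, so the walk is a martingale and cannot stay bounded. In other norms the center and the average differ. We exploit this to build a stationary walk that, as measured by the norm, always moves away from the rest of the region.

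## 2. Related Work

The $O(D^2)$ capture bound comes from the radial strategy for the lion and man game, analyzed in discrete time by Sgall (2001) and by Kopparty and Ravishankar (2005). Alexander et al. (2006) treat CAT(0) spaces, and Kohlenbach et al. (2021) give rates in a class that includes uniformly convex normed spaces. These extensions concern *approximate* capture. Our results show that exact capture, which the learning problem requires, fails even in uniformly convex spaces.

Feige et al. (2014) study regret against stateful policies. Emek et al. (2020) reduce learning with a "chasing oracle" to experts with switching cost $\tau$, for which the minimax regret is $\Theta(\sqrt{\tau T\log k})$ (Geulen et al., 2010; see Altschuler & Talwar, 2018). We use the same reduction. Our question is how large $\tau$ must be, and we know of no earlier lower bound for convex regions that is exponential in the dimension.

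Several of our ingredients are classical. That centers can leave the convex hull in non-Euclidean spaces goes back to Klee (1960). Defeating many pursuers by letting each guard few exits is the argument of Aigner and Fromme (1984) for graphs. The method of types and random codes come from information theory (Cover & Thomas, 2006).

## 3. Preliminaries

An algorithm and $k\ge2$ experts start at a common point of a compact convex set $S$ in a finite-dimensional normed space. In each round $t\le T$, every expert makes a move of norm at most $\epsilon$ that keeps it in $S$. The algorithm sees these moves and then makes such a move itself. Nature then reveals a function $P^t$ with values in $[-b,b]$, and a player who made move $x$ from state $s$ earns $P^t(s,x)$. The payoff functions and the experts' paths are fixed before play. Regret is the total payoff of the best expert minus that of the algorithm.

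Let $d$ be the diameter of $S$, and assume $D=d/\epsilon\ge1$. Payoffs have *steepness* $\Lambda\in[2,\infty]$ if
$$|P^t(s,x)-P^t(s',x')|\le \frac{\Lambda b}{\epsilon}\big(\|s-s'\|+\|x-x'\|\big).$$
The original model is $\Lambda=\infty$. We abbreviate
$$\rho(\tau)=b\min\{T,\sqrt{\tau T\log k}\}.$$

For a smooth norm, let $\varphi_x$ be its derivative at $x\neq0$. This is the functional of norm one with $\varphi_x(x)=\|x\|$. The *asymmetry* of the norm is
$$\alpha=\sup_{\|x\|=\|y\|=1}|\varphi_x(y)-\varphi_y(x)|,$$
which is zero for Euclidean norms.

Our lower bounds concern the following family. Fix $p\in[1,\infty]$ and a nonzero finite-dimensional normed space $X$, which we call a *sector*. Give $X^n$ the norm $(\sum_i\|x_i\|_X^p)^{1/p}$. The choice $X=\mathbb R$ gives $\ell_p^n$. We call $(p,X)$ *Euclidean* if $p=2$ and $X$ is an inner product space.

## 4. Main Algorithm

The algorithm has the same two layers as PEWR. It draws a leader by exponential weights with rate $\eta/2b$, coupling consecutive draws so that they agree as often as possible. If it shares the leader's state, it copies the leader's move. Otherwise it runs a pursuit subroutine, which is restarted whenever the leader changes.

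We consider three subroutines. Each places the origin at the algorithm's position when the subroutine is called.

- **RADIAL.** When the leader moves to $e'$, move to $\mu'e'$ for the largest reachable $\mu'\in[0,1]$.
- **GUESS.** Spend $\lceil D\rceil$ rounds walking to a uniformly random point of $S$. In the next round, step onto the leader if possible. Repeat until this succeeds.
- **SHADOW.** After $t$ rounds, with the leader at $e_t$, be at $(1-\mu_t)e_t$, where $\mu_t=(1-1/D)^t$.

RADIAL is the classical lion strategy, and SHADOW is a version of it with a fixed schedule. Random guessing is also a familiar device (Isler et al., 2005). Parts (b) and (c) below are routine, and serve to show that our lower bound is tight.

**Theorem 1.** *In any norm, and with a suitable $\eta$, the expected regret is $O(\rho(\tau))$, where*

*(a) $\tau=D^2$ with RADIAL, if the norm is smooth and $\alpha D\le1/4$. This holds in $\ell_p^n$ whenever $|p-2|D\le1/8$.*

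*(b) $\tau=D^{m+1}$ with GUESS, where $m=\dim S$.*

*(c) $\tau=D\log(D\Lambda)$ with SHADOW.*

*Proof.* Exponential weights has expected regret at most $2b(\ln k/\eta+\eta T/8)$. In one round each probability is multiplied by at least $e^{-\eta}$, so the leader changes with probability at most $\eta$. The sequence of leaders does not depend on the algorithm's state.

Suppose that the payoff gaps to the leader during one uninterrupted call sum to $O(b\tau)$ in expectation. Then the regret is $O(b\ln k/\eta+b\tau\eta T)$. Choosing $\eta=\sqrt{\ln k/(\tau T)}$, and using the trivial bound $2bT$, gives $O(\rho(\tau))$. It remains to bound the cost of a call.

(a) Scale so that $\epsilon=1$. Suppose the algorithm is at $x=\mu e$, the leader moves from $e$ to $e'$, and $e'$ is out of reach. Then $\mu<1$ and $\|\mu e'-x\|\le\mu<1$. Hence $\mu<\mu'<1$, and the step $w=\mu'e'-\mu e$ has norm one. From
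$$1=\varphi_w(w)=\mu'\varphi_w(e'-e)+(\mu'-\mu)\varphi_w(e)\le\mu'+(\mu'-\mu)\varphi_w(e)$$
we get $\varphi_w(x)\ge0$. For $t\in[0,1]$ the point $y=x+tw$ lies in $S$, so wherever $y\ne0$,
$$\frac{d}{dt}\frac{\|y\|^2}{2}=\|y\|\varphi_y(w)\ge\varphi_w(y)-\alpha\|y\|\ge t-\alpha D.$$
Integrating gives $\|x+w\|^2\ge\|x\|^2+1/2$. Capture therefore takes at most $2D^2+1$ rounds.

Now let $x,y$ be unit vectors of $\ell_p^n$ with $|p-2|\le1/8$. Let $a$ and $ta$, with $t\in[0,1]$, be the larger and smaller of $|x_i|,|y_i|$. Coordinate $i$ contributes at most
$$a^p|t-t^{p-1}|\le a^p|p-2|\sqrt t\,\ln(1/t)\le a^p|p-2|$$
to $|\varphi_x(y)-\varphi_y(x)|$. Summing gives $\alpha\le2|p-2|$.

(b) The leader's position $e$ at the end of an attempt does not depend on the guess. The set $e+(S-e)/D$ lies in $S$, is within $\epsilon$ of $e$, and has relative volume $D^{-m}$. The expected number of attempts is thus at most $D^m$.

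(c) The move is $(1-\mu_t)(e_{t+1}-e_t)+\mu_te_{t+1}/D$, which has norm at most $\epsilon$. The state and move differ from the leader's by at most $\mu_td$ and $2\mu_t\epsilon$. The total gap is at most $b\sum_t\min\{2,3\Lambda D\mu_t\}=O(bD\log(D\Lambda))$. ∎

## 5. Main Lower Bound

An evader must be safe from a pursuer at any position, including one extremely close to it. It therefore has to move at exactly full speed, and almost all of its moves must lead away from any given point. The next theorem provides regions where this can be done forever.

**Theorem 2.** *Suppose $(p,X)$ is not Euclidean. There are $c,\theta,D_0>0$ such that, for all large $n$, some finite set $V\subset X^n$ has the following properties.*

1. *The region $S=\operatorname{conv}V$ has diameter at most $D_0\epsilon$, and distinct points of $V$ are at least $\theta\epsilon$ apart.*
2. *Each $s\in V$ has a set of at least $e^{cn}$ successors in $V$, all at distance exactly $\epsilon$ from $s$.*
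3. *For each $s\in V$ and $z\in S$, all but a fraction $e^{-cn}$ of the successors $s'$ of $s$ satisfy*
$$\|s'-z\|\ge\epsilon+\theta\|s-z\|.\tag{1}$$

*For $p\ne2$ one can take $D_0=C/\min\{1,|p-2|\}$, with $C$ an absolute constant.*

**Corollary 3.** *In this region, an evader who starts at an unoccupied point of $V$, moves first, and sees the pursuers can escape forever from fewer than $e^{cn}$ of them.*

*Proof.* By a union bound, some successor satisfies (1) for every pursuer. No pursuer can reach it, and the argument repeats. ∎

We prove Theorem 2 by designing a random step in one sector and then taking $n$ copies. If $p\ne2$, we restrict $X$ to a line. If $p=2$, the parallelogram law fails in $X$, and we restrict to a plane on which it fails. Thus $X=\mathbb R^\nu$ with $\nu\in\{1,2\}$. We write $|\cdot|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the standard coordinate norms.

### 5.1. One Sector

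A *triangle* is a directed 3-cycle on distinct points of $\mathbb Z^\nu$. Its *increments* are the three differences head minus tail. We will choose a map $J$ from increments to $\mathbb R^\nu$, and a distribution $W$ on the translates of finitely many triangles. Draw a triangle from $W$, let $Y\to Y+\Delta$ be a uniformly random edge of it, and set
$$g(x)=\mathbb E[J(\Delta)\mid Y=x].$$

**Lemma 4.** *In suitable coordinates, $J$ and $W$ can be chosen so that:*

*(P1) If $v\in X^n$ lists the increments of $n/3$ triangles from the support of $W$, and $J(v)=(J(v_i))_i$, then $\langle J(v),v\rangle>0$ and*
$$\langle J(v),y\rangle\le\langle J(v),v\rangle\,\|y\|/\|v\|\quad\text{for all }y.$$

*(P2) $\mathbb E|Y|^3<\infty$, and two different edges with tail $0$ have positive probability.*

*(P3) There are functions $\Gamma$ and $\gamma>0$ on $\mathbb Z^\nu$ such that*
$$\Gamma(z)-\Gamma(x)-\langle g(x),z-x\rangle\ge\gamma(x)\quad\text{for all }z\ne x.$$

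The tail and head of the random edge have the same law. If $J$ were the identity, putting $x=Y$ and $z=Y+\Delta$ in (P3) would give $-\mathbb E|g(Y)|^2>0$. So (P3) is where the norm must be non-Euclidean.

*Proof for $p\ne2$.* Put $J(\pm2)=\pm1$ and $J(\pm1)=\pm j$, where $j=2^{1-p}$, read as $0$ when $p=\infty$. Then (P1) is the equality case of Hölder's inequality. Write $1-2j=\sigma\beta$ with $\sigma=\pm1$ and $\beta>0$. Note that $\beta\ge\frac12\min\{1,|p-2|\}$.

For an integer $R\ge1$ and each $y\in\mathbb Z$, give the triangle $y-1\to y+1\to y\to y-1$ weight $W_+(y)$, and give its reversal weight $W_-(y)$, where
$$W_\pm(y)\propto\operatorname{sech}(y/R)\,\big(1\pm\sigma\tanh(y/R)\big).$$
Then (P2) holds, with $\mathbb E|Y|^3=O(R^3)$. Listing the six edges with tail $x$ gives
$$g(x)=\frac{W_+(x+1)-jW_+(x)-jW_+(x-1)-W_-(x-1)+jW_-(x)+jW_-(x+1)}{\sum_{|y-x|\le1}(W_+(y)+W_-(y))}.$$

Put $h=1/R$, $t=x/R$ and $\omega=\tanh t$. The identities
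$$\frac{\operatorname{sech}(t\pm h)}{\operatorname{sech}t}=\frac1{\cosh h\pm\omega\sinh h},\qquad\tanh(t\pm h)=\frac{\omega\pm\tanh h}{1\pm\omega\tanh h}$$
show that $g(x)=G_\sigma(\omega,h,j)$, where $G_\sigma$ is smooth on the compact set $[-1,1]\times[0,1]^2$. At $h=0$ it equals $\beta\omega/3$. Hence $\partial_\omega G_\sigma\ge\beta/3-C_0h$ for an absolute constant $C_0\ge1$.

Take $R=\lceil6C_0/\beta\rceil$. Then $\partial_\omega G_\sigma\ge1/R$, so
$$g(x+1)-g(x)\ge\frac1R\Big(\tanh\frac{x+1}R-\tanh\frac xR\Big)>0.$$
Let $\Gamma$ be an antiderivative of the piecewise linear interpolation of $g$. The left side of (P3) is at least half the smaller of the two gaps of $g$ adjacent to $x$. So (P3) holds, with $\gamma$ depending only on $R$. ∎

*Proof for $p=2$.* Let $Q=\frac12\|\cdot\|_X^2$. For $u\in\mathbb Q^2$ choose a subgradient $J(u)$ of $Q$ at $u$, with $J(-u)=-J(u)$. It has dual norm $\|u\|_X$ and satisfies $\langle J(u),u\rangle=\|u\|_X^2$. Thus (P1) follows from Cauchy–Schwarz.

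Call the sum of $J$ over the increments of a rational triangle its *defect*. We claim that the defects span $\mathbb R^2$. Otherwise some $u\ne0$ is orthogonal to all of them. Then $x\mapsto\langle J(x),u\rangle$ is additive on $\mathbb Q^2$, and so agrees there with a linear function $\ell$. By taking limits, $Q$ has at every $x\in\mathbb R^2$ a subgradient whose product with $u$ is $\ell(x)$. Integrating along $u$ gives
$$Q(ax+tu)=a^2Q(x)+at\,\ell(x)+t^2\ell(u)/2.$$
This makes $Q$ a quadratic form, a contradiction.

Fix triangles $A_1,A_2$ with independent defects $\zeta_1,\zeta_2$, and rescale the basis so that their vertices are integral. Write $\langle t\rangle=\sqrt{1+|t|^2}$. Give the translate $y+A_i$ weight proportional to $\langle y/R\rangle^{-6}(1+f_i(y/R))$, and its reversal weight proportional to $\langle y/R\rangle^{-6}(1-f_i(y/R))$. Any choice with $|f_i|\le1/2$ satisfies (P2).

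Say that a smooth function has *order* $-a$ if its derivatives of each order $l\ge0$ are $O(\langle t\rangle^{-a-l})$. Put $h=1/R$ and $t=x/R$. For a vertex $q$ of $A_i$, let $J^\pm_{iq}$ be the value of $J$ on the edge leaving $q$ in each orientation, so that $\sum_qJ^\pm_{iq}=\pm\zeta_i$. With $w_q=(\langle t\rangle/\langle t-hq\rangle)^6$,
$$g(x)=\frac{\sum_{i,q}w_q\big[(1+f_i(t-hq))J^+_{iq}+(1-f_i(t-hq))J^-_{iq}\big]}{2\sum_{i,q}w_q}.$$
For $f$ of order $0$, Taylor expansion in $h$ gives
$$g(x)=\tfrac16(f_1(t)\zeta_1+f_2(t)\zeta_2)+hE_f(t)+O(h^2\langle t\rangle^{-2}).$$
Here $E_f$ is an affine expression in $f$ with coefficients of order $-1$, plus a linear expression in $\nabla f$ with constant coefficients.

Let $\Gamma_0(t)=\langle t\rangle-\ln(1+\langle t\rangle)$. Its gradient has order $0$. With $\Pi=tt^\top/\langle t\rangle^2$, its Hessian is
$$\frac{I-\Pi}{1+\langle t\rangle}+\frac{\Pi}{(1+\langle t\rangle)^2}\succeq\frac{I}{4\langle t\rangle^2}.$$
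Choose $f=f^0+hf^1$ by solving
$$\tfrac16\sum_if_i^0\zeta_i=\kappa\nabla\Gamma_0,\qquad\tfrac16\sum_if_i^1\zeta_i=-E_{f^0}.$$
For small $\kappa>0$ and large $R$ we have $|f_i|\le1/2$. Since $f^1$ has order $-1$, we have $E_f-E_{f^0}=O(h\langle t\rangle^{-2})$. Hence, with $\Gamma(x)=\kappa R\,\Gamma_0(x/R)$,
$$g(x)=\nabla\Gamma(x)+O(h^2\langle t\rangle^{-2}).$$
For $|z-x|\ge1$, use the Hessian bound on the first unit of the segment from $x$ to $z$, and convexity on the rest. This gives
$$\Gamma(z)-\Gamma(x)-\langle\nabla\Gamma(x),z-x\rangle=\Omega(\kappa h\langle t\rangle^{-2}|z-x|).$$
For large $R$ this is at least twice the error made in replacing $\nabla\Gamma$ by $g$, which proves (P3). ∎

### 5.2. Many Sectors

*Proof of Theorem 2.* By freezing at most two sectors, assume that $3$ divides $n$. Condition $W$ on the triangle lying in the ball of radius $M$. Take a list of $n/3$ such triangles whose frequencies tend to this conditional law as $n\to\infty$. We will choose $M$ large and then let $n$ be large.

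The list has $n$ edges, and their tails and heads form the same multiset. Let $\mathcal T\subset X^n$ be the set of all orderings of this multiset. Call $s'$ a *successor* of $s\in\mathcal T$ if the pairs $(s_i,s_i')$ are an ordering of the edges. Then $s'\in\mathcal T$. All the moves $s'-s$ have the same norm, of order $n^{1/p}$, and by scaling we may take this norm to be $\epsilon$.

Every $s$ has the same number $N$ of successors. Permuting the two kinds of edges in (P2) shows that $N\ge e^{c_1n}$. Also, for all $s,z\in\mathcal T$,
$$\sum_i|s_i|^3\le2n\,\mathbb E|Y|^3,\qquad\|s-z\|_2^2\le C_1n.\tag{2}$$
The constants $c_1,C_1$ do not depend on $M$. Fix $\delta>0$ so small that at most $e^{c_1n/10}$ points of $\mathbb Z^{\nu n}$ have $\|\cdot\|_1\le\delta n$. Call $s,z$ *far* if $\|s-z\|_1>\delta n$.

**Step 1: most moves lead away from a far point.** Let $s,z\in\mathcal T$ be far. Since $z$ is a reordering of $s$,
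$$\sum_i\langle g(s_i),s_i-z_i\rangle=\sum_i\big[\Gamma(z_i)-\Gamma(s_i)-\langle g(s_i),z_i-s_i\rangle\big]\ge\sum_{i:\,z_i\ne s_i}\gamma(s_i).$$
By (2) and Cauchy–Schwarz, the last sum has at least $\delta^2n/(\nu C_1)$ terms. By (2) and Markov's inequality, at least half of them have $|s_i|$ bounded by a constant. The sum is therefore at least $3an$, where $a>0$ does not depend on $M$.

Let $\hat g(x)$ be the average of $J$ over the listed edges with tail $x$. As $n\to\infty$, $\hat g(x)\to g(x)$ whenever $|x|\le M-O(1)$. Both functions are bounded, so $n^{-1}\sum_i|\hat g(s_i)-g(s_i)|^2$ can be made arbitrarily small. Using (2), we now fix $M$ so that, for all large $n$ and all far pairs,
$$\sum_i\langle\hat g(s_i),s_i-z_i\rangle\ge2an.$$

Call a successor $s'$ *bad for $z$* if $\langle J(s'-s),s-z\rangle<an$. Suppose that each sector $i$ independently followed a random listed edge with tail $s_i$. By Hoeffding's inequality and (2), the inner product would be below $an$ with probability at most $e^{-2c_2n}$, for some $c_2>0$.

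An independent sample of size at most $n$ from an empirical distribution of the same size on $r$ symbols reproduces that distribution with probability at least $(n+1)^{-r}$ (Cover & Thomas, 2006, Theorem 11.1.4). Applying this to each tail value, the independent choices produce a successor with probability $n^{-O(1)}$. Given that they do, the successor is uniform. Hence at most a fraction $e^{-c_2n}$ of successors are bad for $z$.

**Step 2: making all pairs far.** By symmetry, each point of $\mathcal T$ has the same number $B\le N^{1/10}$ of points that are not far from it, itself included. Mark points independently with probability $1/B$. Let $V$ consist of the marked points that are far from all other marked points. Each point belongs to $V$ with the same probability $\pi\ge1/(eB)$.

Fix $Z\subset\mathcal T$ with $|Z|\le N$. The count $|Z\cap V|$ depends on at most $NB$ marks, and each mark changes it by at most $B$. The bounded differences inequality (McDiarmid, 1989) gives
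$$\Pr\Big[\big||Z\cap V|-\pi|Z|\big|>\pi N^{0.9}\Big]\le2\exp\Big(-\frac{2\pi^2N^{1.8}}{NB^3}\Big)\le2\exp(-N^{0.3}/4).$$
Apply this to the successors of each $s$, and to the bad successors for each far pair. There are only $e^{O(n)}$ such sets, so some $V$ meets all the estimates.

For this $V$, every $s$ has at least $\pi N/2$ successors in $V$. From now on we count only these. For each $u\in V\setminus\{s\}$, at most a fraction $\xi=2(e^{-c_2n}+N^{-0.1})$ of them are bad for $u$.

**Step 3: passing to the convex hull.** Write $z=\sum_{u\in V}\lambda_uu$ as a convex combination, and let $\lambda=\sum_{u\ne s}\lambda_u$. If $\lambda=0$, then (1) is trivial.

Otherwise draw a uniform successor $s'=s+v$, and let $\lambda'$ be the total weight of those $u\ne s$ for which it is bad. Then $\mathbb E\lambda'\le\xi\lambda$. Since $|\langle J(v),s-u\rangle|=O(n)$,
$$\langle J(v),s-z\rangle\ge an\lambda-O(n)\lambda'.$$
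By Markov's inequality this is at least $an\lambda/2$, except with probability $O(\xi)$. In that case (P1) gives
$$\|s'-z\|\ge\epsilon\,\frac{\langle J(v),v+s-z\rangle}{\langle J(v),v\rangle}\ge\epsilon+\Omega(\lambda\epsilon),$$
because $\langle J(v),v\rangle=O(n)$. The diameter of $S$ is $O(M\epsilon)$, so $\|s-z\|=O(\lambda\epsilon)$, and (1) follows. Far points are $\Omega(\delta\epsilon)$ apart by Hölder's inequality.

Finally we bound $D_0$ for $p\ne2$. If $p\le3$, then (2) gives $\|s\|=O(Rn^{1/p})$, while $\epsilon\ge n^{1/p}$. So we may take $D_0=O(R)=O(1/\beta)$. If $p>3$, then $R$ is bounded by an absolute constant. So is $M$, whose choice depends only on $R$. ∎

### 5.3. From Evasion to Regret

Corollary 3 rules out any subroutine that guarantees capture. It does not yet bound regret, since the experts cannot see the algorithm, and the algorithm need not be based on pursuit. We therefore let two experts walk at random.

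**Theorem 5.** *Let $S$ be the region of Theorem 2, with the starting point in $V$. There is $c>0$, depending only on $(p,X)$, such that the following holds for all large $n$ and $T$, all $k\ge2$ and all $\Lambda\in[2,\infty]$. Every randomized algorithm has, on some instance, expected regret at least*
$$c\,\rho\big(\min\{e^{cn},\log\Lambda\}\big).$$

*Proof.* We construct a random instance, and $c$ may change from line to line. Assume $\theta\le1/2$. We may also assume that $\Lambda$ exceeds a large constant, since otherwise we can scale the payoffs down by a constant factor. Let $r=2\epsilon/\Lambda$. For later use, we allow the algorithm steps of length $\epsilon+r$.

*The experts.* Divide time into $q=\min\{\lfloor\log_2k\rfloor,\lfloor T/(4D_0+8)\rfloor\}$ equal epochs. In each epoch, two *walkers* leave the starting point for distinct successors, walk on $V$ for $\ell\ge T/2q$ rounds, and return along straight lines. For each way of choosing one walker per epoch, some expert follows those choices.

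At each step of the walk, the walkers draw independent uniform successors, conditioned on two events. The successors must be distinct, and each must satisfy (1) with $z$ equal to the other walker's current position. These events hold together with probability at least $1/2$. So for any $z$ determined by the past, a walker's step violates (1) with probability at most $2e^{-cn}$.

*The payoffs.* Let $H$ be the smaller of $\ell$ and $\lfloor c'\min\{e^{cn},\log\Lambda\}\rfloor$, where $c'$ is small. Our assumptions on $n$ and $\Lambda$ ensure $H\ge1$. Cut each walk into $\lfloor\ell/H\rfloor$ blocks of $H$ rounds. For each block draw a fair sign $\sigma_1$, and put $\sigma_2=-\sigma_1$. With the walkers at $u_1,u_2$, state $s$ pays
$$-b+b\max_i\,(1+\sigma_i/2)\big(1-\|s-u_i\|/r\big)_+.$$
For $r=0$, read the last factor as the indicator of $s=u_i$. These payoffs have steepness $\Lambda$. Outside the blocks, all payoffs are zero.

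*Switches are slow.* In a round of a block, say that the algorithm is *with* walker $i$ if it is within $r$ of it, and *idle* if it is with neither. Its *label* begins each epoch as the nearer walker, and thereafter changes whenever the algorithm is with the other walker. Call such a change a *switch*. Call an idle round *lucky* if some walker's step violates (1) with $z$ the algorithm's state. Each idle round is lucky with conditional probability at most $4e^{-cn}$.

Consider the run of idle rounds, possibly empty, that precedes a switch from walker 1 to walker 2. At its start, the distance to walker 2 is at least $\theta^2\epsilon-2r$. If the run opens the walk, this holds because the distance is at least $\theta\epsilon/2$. Otherwise the algorithm was with walker 1 a round earlier, and the conditioning gives distance at least $(\epsilon+\theta^2\epsilon)-r-(\epsilon+r)$.

By (1) and induction, after $i$ idle rounds of which none is lucky, the distance is at least $\theta^{i+2}\epsilon-2r$. A switch requires distance at most $r$. Hence every run that ends in a switch contains either a lucky round or $\Omega(\log\Lambda)$ idle rounds. For small $c'$ it follows that
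$$\mathbb E[\#\text{switches}]\le\frac{\mathbb E[\#\text{idle rounds}]}{2H}.\tag{3}$$

*Accounting.* If the label in the first round of a block is $i$, the algorithm's payoff in that block is at most
$$\sigma_ibH/2-(b/2)\,\#\text{idle rounds}+bH\,\#\text{switches}.$$
This label is independent of the block's sign. By (3), the algorithm's expected total payoff is at most zero.

In each epoch, the better walker earns $bH/2$ times the absolute value of a sum of $\lfloor\ell/H\rfloor$ fair signs. The best expert therefore earns $\Omega(bq\sqrt{H\ell})$ in expectation. If $H=\ell$ or $q<\lfloor\log_2k\rfloor$, this is $\Omega(bT)$. Otherwise it is $\Omega(b\sqrt{HT\log k})$. Some fixed instance does at least as well as the average. ∎

Theorems 1 and 5 give the two regimes stated in the introduction. Taking $p=2$, they also show that *$X$ is an inner product space if and only if, for each $D$, the price of pursuit in the $\ell_2$-sums $X^n$ is bounded in $n$*. If $X$ is a non-Euclidean plane within a factor $1.01$ of Euclidean, then every $X^n$ is within the same factor, yet the price is exponential.

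The tolerance $r$ also yields a statement about norms with no product structure.

**Corollary 6.** *Let $E$ be an infinite-dimensional Banach space. Suppose that for each $D$, a single $o(T)$ regret bound against two experts holds on all finite-dimensional convex regions in $E$ of diameter at most $D\epsilon$. Then $E$ has type $p$ for every $p<2$ and cotype $q$ for every $q>2$.*

*Proof.* Otherwise, by the theorem of Maurey and Pisier (1976), there is $p\in[1,\infty]\setminus\{2\}$ such that $E$ contains $(1+\eta)$-isomorphic copies of $\ell_p^n$ for all $n$ and all $\eta>0$. Normalize a copy so that $\|x\|_E\le\|x\|_p\le(1+\eta)\|x\|_E$, and use the instance above with $r=\eta\epsilon$. The experts' moves are legal in $E$, and the algorithm's moves have $\ell_p$ length at most $\epsilon+r$. Taking $n$ and $1/\eta$ large relative to $T$ gives regret $\Omega(bT)$. ∎

## 6. Application: Trading with Other Impact Limits

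In the trading problem of Dworkin et al., a state is an inventory of $n$ stocks and $S$ encodes risk limits. Per-stock caps give $p=\infty$ and a turnover cap gives $p=1$. If price impact grows as the square root of trade size, a cap on total impact cost gives $p=3/2$.

By Corollary 3, in none of these cases is there a subroutine that guarantees capture on every convex risk region. By Theorem 5, no other algorithm can recover a dimension-free guarantee for arbitrary payoffs.

Profit and loss, however, is a very regular payoff. The trading and inventory terms add up to the price change multiplied by the inventory held, which is linear in the state. Let $b$ bound this quantity on $S$. Under SHADOW, the algorithm's inventory is a mixture of the leader's inventory and a fixed point of $S$, with weight $\mu_t$ on the latter. The payoff gap is thus at most $2b\mu_t$ in round $t$, and $2bD$ in total.

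The proof of Theorem 1 then gives regret $O(b\sqrt{DT\log k})$ for every impact norm, every convex risk region and every number of stocks. So the application survives a change of norm, provided the algorithm converges to the leader's inventory without trying to match it exactly.

## 7. Future Work

Our bounds determine the price of pursuit up to the constant in the exponent, and the critical diameter up to a constant factor. We do not know whether the change at that diameter is abrupt or passes through intermediate growth rates. Our hard regions are polytopes with exponentially many vertices, so the price on simple regions such as ellipsoids is not settled here. Finally, Corollary 6 gives only a necessary condition for dimension-free regret in a general Banach space, and an exact criterion remains to be found.
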